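# Simultaneous inpainting and separation of curved cartoons and dense textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A photograph usually shows objects with curved outlines together with oscillating patterns, and a scratch may hide part of both. We prove that $l_1$ minimization over a shearlet frame and a Gabor frame splits such an image into cartoon and texture and fills the scratch. The error decays faster than any power of the frequency scale $R$. Do, Levie and Kutyniok proved this for one straight edge, a straight missing strip and, for a fixed window, $O(R^{3/5})$ texture frequencies. Our theorem covers piecewise smooth cartoons whose edges cross the scratch transversally, straight and curved scratches, noise, and every frequency set obeying two density bounds. For a suitable weight and anisotropy, such sets can have $R^{2-\delta}$ elements, for any $\delta>0$. When only the number of frequencies is prescribed, we find the critical number for all stable methods, up to arbitrarily small powers of $R$. It is $h^{-1}$ for a straight scratch of width $h$, and $\min\{R,h^{-3/2}\}$ for a curved one.

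## 1. Introduction

Many images combine a piecewise smooth layer, the cartoon, with an oscillating layer, the texture. Recovering the layers from their sum is the *separation* problem, and recovering a damaged region is the *inpainting* problem. Morphological component analysis [9] treats both at once. It assigns a dictionary to each layer and minimizes the $l_1$ norms of the coefficients.

The asymptotic theory of this method began with Donoho and Kutyniok [6]. Kutyniok [16] separated cartoon from texture when no data are missing. King, Kutyniok and Zhuang [15] and Genzel and Kutyniok [10] inpainted a line singularity. Guo, Labate and Rodriguez Ayllon [11] inpainted curved singularities, without texture.

The result closest to ours is the main theorem of Do, Levie and Kutyniok [5], which treats the two tasks together. It works at frequency $R=4^j$, with shearlets of size $L^{-1}\times R^{-1}$ and Gabor windows of size $s^{-1}$. The cartoon is a horizontal step, and the gap is a vertical strip slightly narrower than $L^{-1}$. The texture has at most $L/s$ frequencies, with fewer than $\sqrt{R/L}$ in each of the $O(R/L)$ shearlet wedges. For fixed $s$ this leaves $O(R^{3/5})$ of the roughly $R^2$ available frequencies. A global cartoon model and noise are listed in [5] as future work. Do [4] later extended the framework to more components, non-Parseval frames and noise.

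### 1.1. Separation and inpainting beyond cluster coherence

The guarantees in [4, 5] rest on cluster coherence. We use this notion for the cartoon, after counting its significant shearlets through the complex critical points of Taylor polynomials of the edges. This count remains valid for shearlets that are too long to follow a curved edge.

For the texture we construct a dual certificate instead. For a straight strip, the underlying fact is the large sieve of Donoho and Logan [7]: a band-limited function has little $L^1$ mass on a set of small density. See [12] for convex spectra in higher dimensions. A curved scratch calls for an analogue on a thin neighborhood of an arc. We derive one from a weighted $L^2$ estimate of Carbery, Iliopoulou and Wang [2].

The derivation adapts the iterative truncation used in [1, 17] and an angular decomposition of the kind used for Bochner–Riesz means [3]. The use of Fourier restriction estimates for signal recovery is due to Iosevich and Mayeli [14]; see also [13].

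### 1.2. Our contribution

- We extend the theorem of [5] to cartoons with curved edges and corners, to curved scratches and to $L^2$ noise. This holds for every anisotropy, and includes the unweighted algorithm (Theorem 6.1).
- We replace the bound on the total number of frequencies by deterministic density conditions. For fixed $s$, each wedge may hold almost $\sqrt{RL}$ frequencies without a weight, and almost $R$ with a weight.
- We determine the critical number of frequencies, and show that curvature of the scratch raises it (Corollary 6.2 and Proposition 6.3).
- We allow the image to be damaged before it is split into frequency bands (Corollary 6.4).

## 2. Weighted inpainting and separation approach

Let $\Phi_1,\Phi_2$ be Parseval frames of a Hilbert space $\mathcal H$, with analysis operators $\Phi_1^*,\Phi_2^*$. Let $P_K$ be the orthogonal projection onto the known part. The data $\tilde f$ and the unknown components $\mathcal C,\mathcal T$ satisfy
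$$\|P_K(\mathcal C+\mathcal T-\tilde f)\|_2\le\eta. \tag{1}$$

> **Algorithm (Inp-Sep)$_\lambda$**
>
> INPUT: data $P_K\tilde f$, noise level $\eta\ge0$, weight $\lambda>0$.
>
> COMPUTE: a minimizer $(\mathcal C^\star,\mathcal T^\star)$ of
> $$\|\Phi_1^*x_1\|_1+\lambda\|\Phi_2^*x_2\|_1\quad\text{subject to}\quad\|P_K(x_1+x_2-\tilde f)\|_2\le\eta.$$
>
> OUTPUT: $\mathcal C^\star,\mathcal T^\star$.

The algorithm of [5] is the case $\lambda=1$, $\eta=0$. If the true pair has finite objective, a minimizer exists. Indeed, the objective is coercive and weakly lower semicontinuous, and the constraint set is weakly closed.

## 3. General recovery guarantee

The following is the joint concentration argument of [5, 6], with a weight and noise added.

**Proposition 3.1.** *Let $\mathcal C,\mathcal T$ satisfy (1) and have finite objective. For index sets $\Lambda_1,\Lambda_2$ put $\delta_1=\|1_{\Lambda_1^c}\Phi_1^*\mathcal C\|_1$ and $\delta_2=\|1_{\Lambda_2^c}\Phi_2^*\mathcal T\|_1$. Suppose that for all $x,y\in\mathcal H$,*
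$$\|1_{\Lambda_1}\Phi_1^*x\|_1+\lambda\|1_{\Lambda_2}\Phi_2^*y\|_1\le\tfrac14\big(\|\Phi_1^*x\|_1+\lambda\|\Phi_2^*y\|_1\big)+B\|P_K(x+y)\|_2. \tag{2}$$
*Then every minimizer satisfies*
$$\|\mathcal C^\star-\mathcal C\|_2+\lambda\|\mathcal T^\star-\mathcal T\|_2\le4(\delta_1+\lambda\delta_2)+8B\eta.$$

*Proof.* Take $x=\mathcal C^\star-\mathcal C$ and $y=\mathcal T^\star-\mathcal T$. Let $S=\|\Phi_1^*x\|_1+\lambda\|\Phi_2^*y\|_1<\infty$, and let $S_\Lambda$ be the left side of (2). The triangle inequality gives
$$\|\Phi_1^*\mathcal C^\star\|_1\ge\|\Phi_1^*\mathcal C\|_1-2\delta_1+\|1_{\Lambda_1^c}\Phi_1^*x\|_1-\|1_{\Lambda_1}\Phi_1^*x\|_1,$$
and likewise for $\mathcal T^\star$. By minimality, $S\le2S_\Lambda+2(\delta_1+\lambda\delta_2)$. By (2), $S_\Lambda\le S/4+2B\eta$. These inequalities bound $S$ as required, and $\|x\|_2+\lambda\|y\|_2\le S$ by the Parseval property. ∎

## 4. Models of texture, cartoon and missing part

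Fix $\alpha\in(0,2)$ and $0<\epsilon\le\frac1{10}\min\{\alpha,2-\alpha\}$. At scale $j$, which is always taken large, set
$$R=4^j,\qquad L=2^{\lfloor\alpha j+1/2\rfloor}\asymp R^{\alpha/2},\qquad\rho=R^{\epsilon^2/100},$$
and let $\mathcal A_j=\{R/16\le|\xi|_\infty\le R/2\}$.

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The *spectrum* of $f$ is the support of $\hat f$. Implied constants depend neither on $j$ nor on the objects chosen at scale $j$. A quantity is *negligible* if it is $O(R^{-k})$ for every $k$.

### 4.1. Model of texture

Let $0<s=s_j\le L$, and put $S_n=sn+[-s,s]^2$ for $n\in\mathbb Z^2$. Fix constants $C_0,C_1,\dots$.

**Definition 4.1.** A *texture at scale $j$* is a function $\mathcal T_j$ with spectrum in $\mathcal A_j$ such that
$$\|\langle sx\rangle^k\mathcal T_j\|_2\le C_k\qquad\text{for all }k\ge1. \tag{3}$$
Its *frequency set* $I_j$ consists of the $n$ for which $S_n$ meets the spectrum. We put $E_j=\bigcup_{n\in I_j}S_n$. We also require $\#I_j\le C_0R^2$, which is no restriction when $s\gtrsim1$.

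The textures of [5] are band-pass filtered sums $\sum_nd_n\,s\,g(sx)e^{2\pi isn\cdot x}$, with $g$ as in Section 5.1. Differentiating the Fourier transform shows that they satisfy (3) when the contributing coefficients are bounded in $l_2$.

### 4.2. The global cartoon

**Definition 4.2.** A *cartoon* is a finite sum $\mathcal C=f_0+\sum_if_i1_{\Omega_i}$. Here $f_0$ is a Schwartz function, the $f_i$ are smooth, and the $\Omega_i$ are bounded Lipschitz domains. Each boundary consists of finitely many smooth embedded compact arcs, called *edges*.

The model of [5] is $w(x_1)1_{\{x_2\le0\}}$, with $w\in C_c^\infty$ and the low $\xi_2$-frequencies removed. If they are removed by a smooth cutoff, the result is a cartoon in our sense. A sharp cutoff destroys the summability of the shearlet coefficients. However, it changes the $j$-th band only negligibly in $L^2$, so it can be counted as noise.

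### 4.3. The missing part

The *scratch* is a fixed curve $\Gamma=\{(\phi(t),t):t\in J_0\}$ of one of two types.

- *Straight:* $\phi=0$ and $J_0=\mathbb R$.
- *Curved:* $J_0$ is a compact interval, and $\phi$ is smooth with $\phi''\ne0$ near $J_0$.

The missing part at scale $j$ is any measurable set
$$M_j\subset\{x:\operatorname{dist}(x,\Gamma)\le h\},\qquad h=h_j,$$
and $P_K$ is multiplication by $1_{M_j^c}$.

We assume throughout that every edge meets $\Gamma$ only at interior points of the edge, and transversally. These finitely many points are the *crossings*. Fix $q\in\{2,3,\dots,\infty\}$ such that, at arc length $t$ from a crossing, the edge is within $O(|t|^q)$ of its tangent there. The value $q=2$ is always allowed. If the edges are straight near the crossings, we may take $q=\infty$.

## 5. Sparsifying systems

### 5.1. Gabor frame

Let $\hat g$ be smooth and supported in $[-1,1]^2$, with $\sum_n|\hat g(\xi+n)|^2=1$. The system $\mathbf G$ consists of
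$$g_{m,n}(x)=\tfrac s2\,g(sx-m/2)\,e^{2\pi isn\cdot x},\qquad m,n\in\mathbb Z^2.$$
Fourier series on the squares $S_n$ show that it is a Parseval frame. The factor $\frac12$ is absent in [5], and omitting it amounts to doubling $\lambda$. We note that
$$|\hat g_{m,n}|\le(2s)^{-1}1_{S_n}. \tag{4}$$

### 5.2. Universal shearlet frame

We use the Parseval frame $\mathbf\Psi$ of [10, Theorem 3.4], with the same scaling sequence as [5]. It is built from two smooth real windows $W$ and $v$. The even function $W(\cdot/R)$ is supported in $\mathcal A_j$ and equals $1$ on $\{R/8\le|\xi|_\infty\le R/4\}$. The function $v$ is supported in $[-1,1]$, and $v-1$ vanishes to infinite order at $0$.

In the horizontal cone, the elements of scale $j$ are
$$\hat\psi(\xi)=(RL)^{-1/2}W(\xi/R)\,v(\zeta_2/\zeta_1)\,e^{-2\pi i\zeta\cdot k},\qquad\zeta=\Big(\frac{\xi_1}R,\frac{\xi_2}L-\frac{l\xi_1}R\Big),$$
with integers $|l|<R/L$ and $k\in\mathbb Z^2$. Exchanging the coordinates gives the vertical cone. For $|l|=R/L$, the windows of the two cones are glued along a diagonal and the translation lattice is halved. Coarse scaling functions complete the frame.

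A *molecule* with center $x$, direction $e$ and normal $\nu$, where $(e,\nu)$ is an orthonormal basis, is a function
$$\varphi(y)=\sqrt{RL}\;b\big(L(y-x)\cdot e,\;R(y-x)\cdot\nu\big).$$
Here $\hat b$ is supported in $\{|\zeta_1|\lesssim1,\ |\zeta_2|\asymp1\}$, and each of its derivatives is $O(1)$. A molecule is negligible in $L^1$ and in $L^\infty$ outside the rectangle
$$Q_\varphi=\{y:|(y-x)\cdot e|\le\rho/L,\ |(y-x)\cdot\nu|\le\rho/R\}.$$

Call a shearlet *near* if its scale differs from $j$ by at most $3$, and call all other frame elements *far*. Near shearlets with the same scale, cone and shear form a *class*. We use three properties.

- **(S1)** Near shearlets are molecules, and $(e,\nu)$ depends only on the class. An angle of size $r\ge L/R$ contains the directions of $O(rR/L)$ classes.
- **(S2)** In each class, a rectangle with sides $1/L$ along $e$ and $1/R$ along $\nu$ contains $O(1)$ centers.
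- **(S3)** The spectra of far elements have distance $\gtrsim R$ from $\mathcal B=\{R/64\le|\xi|\le3R\}$.

To check (S1) and (S2), take $\nu$ parallel to $(R,lL)$. The window above has bounded derivatives in $\zeta$. The variables $\zeta$ and $(\xi\cdot\nu/R,\xi\cdot e/L)$ differ by a triangular matrix with diagonal entries of modulus $\asymp1$ and off-diagonal entry $O(L/R)$. The same holds for both halves of a glued window, which agree to infinite order on the diagonal. Property (S3) follows from the supports.

## 6. Inpainting and separation of curved cartoons and dense textures

### 6.1. Multi-scale setting

Define the filters by $\hat F_j=W(\cdot/R)$, and put $\mathcal C_j=F_j*\mathcal C$. At scale $j$ we run (Inp-Sep)$_\lambda$ in $L^2(\mathbb R^2)$ with $\Phi_1=\mathbf\Psi$ and $\Phi_2=\mathbf G$. The data satisfy (1) for the pair $(\mathcal C_j,\mathcal T_j)$.

### 6.2. Density assumptions on texture

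A texture might imitate an edge. We control this by the area of $E_j$ in bands through the origin,
$$\beta_j=\sup_{|e|=1}\big|E_j\cap\{|\xi\cdot e|\le L\}\big|.$$
Up to constants, $\beta_j/s^2$ is the largest number of frequencies that meet one shearlet wedge.

A texture might also hide in the scratch. For a straight scratch, a *test set* is a horizontal segment of length $h^{-1}$. For a curved scratch, it is an $h^{-1/2}\times h^{-1}$ rectangle of any position and orientation. With $|\cdot|$ denoting length or area accordingly, put
$$\operatorname{dens}(E)=\sup_{U\text{ test set}}|E\cap U|/|U|.$$

### 6.3. The separation and inpainting theorem

**Theorem 6.1.** *Let $\mathcal C$, $\Gamma$ and $q$ be as in Section 4, and put $\ell=\min\{L^{-1},R^{-1/q}\}$. For every $N$ there is a $j_0$ with the following property. Suppose that $j\ge j_0$ and*

- **(H1)** $R^{-1+\epsilon}\le h\le R^{-\epsilon}\ell$,
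- **(H2)** $R^\epsilon\sqrt{L/R}\le\lambda\le2$,
- **(H3)** $\beta_j\le R^{-\epsilon}s\sqrt{RL}/\lambda$,
- **(H4)** $\operatorname{dens}(E_j)\le R^{-\epsilon}$.

*Then (Inp-Sep)$_\lambda$ has a minimizer, and every minimizer satisfies*
$$\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2\le R^{-N}+R^{1+\epsilon}\eta. \tag{5}$$
*The number $j_0$ depends only on $N,\alpha,\epsilon,\mathcal C,\Gamma$, the windows and the constants $C_k$.*

The proof is given in Section 10.

To compare with [5], note that there $\#I_j\lesssim L/s$. Hence $\beta_j\lesssim sL$, and each horizontal line meets $E_j$ in length $O(L)$. For small $\epsilon$, the strip of [5] lies within $h=R^{-2\epsilon}/L$ of $\Gamma$. Thus (H1)–(H4) hold with $q=\infty$ and $\lambda\in\{1,2\}$. For $\eta=0$ the error in (5) is negligible. It remains so relative to any reference energy that is bounded below by a power of $R$. If $\alpha\ge1$, then (H1) allows the gap width of [5] for curved edges too.

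The case of a fixed window is the most natural one.

**Corollary 6.2.** *Let $s$ be constant, assume (H1), and take $\lambda=R^\epsilon\sqrt{L/R}$. Then (5) holds for large $j$ in each of the following cases.*

1. *$\Gamma$ is straight and $\#I_j\le R^{-2\epsilon}h^{-1}$.*
2. *$\Gamma$ is curved and $\#I_j\le R^{-3\epsilon}\min\{R,h^{-3/2}\}$.*
3. *$\Gamma$ is of either type, and $I_j$ lies within a bounded distance of $k\mathbb Z^2$, where $k\ge R^{3\epsilon}\sqrt L$.*

*Proof.* Condition (H3) reads $\beta_j\le sR^{1-2\epsilon}$. We have $\beta_j\lesssim\#I_j$. The density is $O(h\,\#I_j)$ for a straight scratch and $O(h^{3/2}\#I_j)$ for a curved one. This settles the first two cases. In the third, counting lattice points gives $\beta_j\lesssim(1+R/k)(1+L/k)\lesssim R^{1-3\epsilon}$ and $\operatorname{dens}(E_j)\lesssim k^{-1}+h^{1/2}\lesssim R^{-2\epsilon}$. ∎

The third case describes a periodic pattern with all its harmonics. It allows $\#I_j\asymp R^{2-6\epsilon-\alpha/2}$, and this exponent approaches $2$ for small $\alpha$. The first two cases are optimal up to arbitrarily small powers of $R$.

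**Proposition 6.3.** *Let $s=1$ and $R^{-1+\epsilon}\le h\le L^{-1}$. Let $M_j$ be the full $h$-neighborhood of $\Gamma$, and let the $C_k$ be large enough. No reconstruction method satisfies (5) for all cartoons and all textures with*
$$\#I_j\lesssim\rho h^{-1}\quad(\Gamma\text{ straight}),\qquad\#I_j\lesssim\rho^2\min\{R,h^{-3/2}\}\quad(\Gamma\text{ curved}).$$
*This remains true if $R^{1+\epsilon}$ in (5) is replaced by any power of $R$.*

*Proof.* It suffices to find two pairs whose textures differ by $\gtrsim R^{-1/2}$ in $L^2$, while their sums differ negligibly outside $M_j$. Both pairs then fit the same data with a negligible $\eta$.

*A texture that imitates an edge.* Take $w\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and set
$$\mathcal C=w(x_1)w(x_2)1_{\{x_2\le0\}},\qquad\hat{\mathcal T}_j=w(\xi_1/\rho)\,\hat{\mathcal C}_j.$$
This cartoon is carried by a wide rectangle, whose horizontal sides are transversal to $\Gamma$. We have $|\hat{\mathcal C}(\xi)|\asymp|\hat w(\xi_1)|/|\xi_2|$ for large $|\xi_2|$, so $\|\mathcal T_j\|_2\gtrsim R^{-1/2}$. Also (3) holds, $\#I_j\lesssim\rho R$, and $\|\mathcal T_j-\mathcal C_j\|_2$ is negligible. Use the pairs $(\mathcal C_j,0)$ and $(0,\mathcal T_j)$.

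*A texture that hides in the scratch.* This is Knapp's example. The set $M_j$ contains a rectangle centered at a fixed point of $\Gamma$, with sides $a_1\asymp h$ and $a_2$. We take $a_2=\rho$ in the straight case and $a_2\asymp h^{1/2}$ in the curved case. In coordinates adapted to this rectangle, set
$$\mathcal T_j(x)=\rho(a_1a_2)^{-1/2}g(\rho x_1/a_1,\rho x_2/a_2)\,e^{2\pi i\xi_0\cdot x},\qquad|\xi_0|=R/4.$$
This is a texture of norm $1$, negligible outside $M_j$, with $\#I_j\lesssim\rho^2/(a_1a_2)$. Use the pairs $(0,\mathcal T_j)$ and $(0,0)$. ∎

In [5] each band is masked after filtering. The noise term lets us start from the damaged image itself.

**Corollary 6.4.** *Let $f=\mathcal C+\mathcal T\in L^2$ be known outside a set $M$ that lies within $h/2$ of $\Gamma$. Suppose that $\mathcal T_j=F_j*\mathcal T$ is a texture and that (H1)–(H4) hold. Run the algorithm with $\tilde f=F_j*(1_{M^c}f)$, with $\eta=R^{-N-2}$, and with $M_j$ the full $h$-neighborhood of $\Gamma$. For large $j$ the error is at most $2R^{-N}$.*

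*Proof.* Outside $M_j$ we have $|F_j*f-\tilde f|\le(|F_j|1_{\{|x|>h/2\}})*|f|$. This kernel has negligible $L^1$ norm, because $hR\ge R^\epsilon$. So (1) holds and Theorem 6.1 applies. ∎

## 7. Extensions and open directions

1. **Other geometries.** Tangential crossings, corners on the scratch, scratches with inflection points and edges that are only $C^2$ are not covered.
2. **Endpoint bounds.** We do not know whether logarithms can replace the factors $R^\epsilon$.
3. **Noise and gap width.** Our optimality claim concerns the number of frequencies. We do not claim that (H1) or the noise factor $R^{1+\epsilon}$ is optimal.

The remaining sections prove Theorem 6.1. From now on (H1)–(H4) are assumed, $N$ is fixed, and constants may depend on $N$.

## 8. Relative sparsity of texture and cartoon

We take the clusters
$$\Lambda_1=\{\psi\in\mathbf\Psi:|\langle\mathcal C_j,\psi\rangle|>R^{-N}\},\qquad\Lambda_2=\{(m,n):|m|\le\rho,\ n\in I_j\}.$$
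Only the scales $j-1,j,j+1$ carry coefficients of $\mathcal C_j$. Thus the elements of $\Lambda_1$ are near and have spectrum in $\mathcal B$. We write $x_\psi$ for the center of $\psi$.

We also fix a smooth version of the mask. Put $D(x)=x_1-\phi(x_2)$ and
$$\chi(x)=\chi_0(D(x)/h)\,\chi_1(x_2),\qquad0\le\chi_0,\chi_1\le1.$$
Here $\chi_0\in C_c^\infty$ equals $1$ on a large interval about $0$. In the straight case $\chi_1=1$. In the curved case $\chi_1$ is smooth, equals $1$ near $J_0$, and is supported inside a slightly larger compact interval $J_1$. We choose $J_1$ so that $\phi''\neq0$ on it and the graph $\Gamma_1$ over it has no additional crossings.

Then $\chi=1$ on $M_j$, and derivatives of $\chi$ of order $k$ are $O(h^{-k})$. Consequently,
$$\text{the finite measure }\hat\chi\text{ has negligible mass outside }\{|\xi|\le\rho/h\}. \tag{6}$$
In the curved case $\hat\chi$ is a function, and its $L^2$ norm outside this disc is negligible too. Note that $\rho/h=o(R)$.

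### 8.1. Coefficients outside the clusters

**Proposition 8.1.** *We have $\delta_1\lesssim R^{2-N/2}$, and $\delta_2$ is negligible.*

*Proof.* For near $\psi$, the function $F_j*\psi$ is a molecule. Hence $|\langle\mathcal C_j,\psi\rangle|\lesssim\langle x_\psi\rangle^{-6}$. Each unit square contains $O(R^2)$ centers, so
$$\delta_1\le R^{-N/2}\sum_\psi|\langle\mathcal C_j,\psi\rangle|^{1/2}\lesssim R^{2-N/2}.$$
The Gabor coefficients of $\mathcal T_j$ vanish for $n\notin I_j$. By (3),
$$|\langle\mathcal T_j,g_{m,n}\rangle|\le C_k\|\langle sx\rangle^{-k}g_{m,n}\|_2\lesssim\langle m\rangle^{-k}.$$
Therefore $\delta_2\lesssim R^2\rho^{2-k}$ for every $k\ge3$. ∎

### 8.2. Decay of shearlet coefficients along curved edges

Let $H$ be a polynomial of degree at most $d$ with no zero in the open complex disc $|z-t|<r$. Factoring $H$ gives
$$|H(z)|\le2^d|H(t)|\quad(|z-t|\le r),\qquad|H^{(k)}(t)|\le d^kr^{-k}|H(t)|. \tag{7}$$

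Consider a molecule $\varphi$ with data $(x,e,\nu)$, a compact interval $J$ of length at most $1$, and a polynomial curve $p:\mathbb R\to\mathbb R^2$ of degree at most $d$. Define
$$u(t)=R\,(p(t)-x)\cdot\nu,\qquad\Delta(t)=\min\{1/L,\operatorname{dist}(t,Z)\},$$
where $Z$ consists of the endpoints of $J$ and the complex zeros of $u'$.

**Lemma 8.2.** *Let $a$ be smooth, and let $a$, $p'$ and all their derivatives be $O(1)$ on $J$. Suppose that $|u'(t)|\Delta(t)\ge\rho$ whenever $t\in J$ and $p(t)\in Q_\varphi$. Then $\int_Ja(t)\varphi(p(t))\,dt$ is negligible.*

*Proof.* Put $u_0(t)=L(p(t)-x)\cdot e$. Take $\Xi\in C_c^\infty((-1,1)^2)$ equal to $1$ near $0$. Inserting the factor $\Xi(u_0/\rho,u/\rho)$ changes the integral negligibly. We write $b$ as a Fourier integral. It then suffices to bound
$$\int_JA\,e^{2\pi i\zeta_2u}\,dt,\qquad A=a\;\Xi(u_0/\rho,u/\rho)\,e^{2\pi i\zeta_1u_0},$$
uniformly for $|\zeta_1|\lesssim1$ and $|\zeta_2|\asymp1$.

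By hypothesis, the support of $A$ avoids $Z$, and on it $\omega:=|u'|/\rho\ge1/\Delta\ge L$. By (7), for $k\ge1$,
$$|u^{(k)}|\lesssim\rho\,\omega^k,\qquad|u_0^{(k)}|\lesssim L\le\omega^k.$$
Hence $|A^{(k)}|\lesssim\omega^k$ and $|(1/u')^{(k)}|\lesssim\rho^{-1}\omega^{k-1}$ for all $k\ge0$. It follows that $(A/u')'$ satisfies the same derivative bounds as $A$, with an extra factor $\rho^{-1}$. Thus $k$ integrations by parts give $O(\rho^{-k})$, with no boundary terms. ∎

Fix $d=\lceil4(N+3)/\alpha\rceil$, so that $R^2(\rho^2/L)^{d+1}\le R^{-N-1}$. Edges are parametrized by arc length or, near a crossing, as graphs over the tangent there.

**Lemma 8.3.** *For each $\psi\in\Lambda_1$ there is an edge $\gamma$ that meets $Q_\psi$ and has the following property. Let $|\gamma(t_0)-x_\psi|\lesssim\rho/L$. Let $J$ be the set of parameters within $\rho^2/L$ of $t_0$, and let $p$ be the Taylor polynomial of $\gamma$ at $t_0$ of degree $d$. Then some $t\in J$ satisfies*
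$$p(t)\in Q_\psi,\qquad|u'(t)|\Delta(t)<\rho,\qquad|u(z)|\lesssim\rho\ \text{ for complex }|z-t|\le\Delta(t). \tag{8}$$

*Proof.* The Schwartz part $f_0$ contributes negligibly to $\langle\mathcal C_j,\psi\rangle$. Put $\varphi_0=\overline{F_j*\psi}$. Since $|\xi\cdot\nu|\asymp R$ on its spectrum, there are molecules $\varphi_k$ with the same rectangle and $\partial_\nu\varphi_{k+1}=R\varphi_k$. With $\mathbf n$ the outer normal, the divergence theorem gives
$$\int_\Omega f\varphi_k=R^{-1}\int_{\partial\Omega}f\varphi_{k+1}\,(\nu\cdot\mathbf n)-R^{-1}\int_\Omega(\partial_\nu f)\varphi_{k+1}.$$
We apply this $N+1$ times to each term $f_i1_{\Omega_i}$. Up to $O(R^{-N-1})$, the coefficient becomes a sum of boundedly many edge integrals $\int a(t)\varphi_k(\gamma(t))\,dt$ with uniformly smooth amplitudes.

One of these integrals has modulus $\gtrsim R^{-N}$, so its edge meets $Q_\psi$. Edges are bi-Lipschitz, so the part of this edge outside $\gamma(J)$ misses $Q_\psi$ and contributes negligibly. On $J$, replacing $\gamma$ by $p$ costs $O(R^{-N-1})$, because $|\nabla\varphi_k|\lesssim R^2$.

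The hypothesis of Lemma 8.2 must therefore fail at some $t$. This gives the first two claims of (8). The third follows from $|u(t)|\le\rho$ and from (7) applied to $u'$. ∎

### 8.3. The cartoon cluster

Let $\Lambda_1'$ be the set of $\psi\in\Lambda_1$ for which $Q_\psi$ meets $\operatorname{supp}\chi$.

**Proposition 8.4.**

1. *In each class, a disc of radius $r\ge1/L$ contains $O(\rho^5Lr)$ centers of elements of $\Lambda_1$. In particular, $\#\Lambda_1\lesssim\rho^5R$.*
2. *If $\psi\in\Lambda_1'$, then $Q_\psi$ lies within $O(\rho/L)$ of a crossing. The direction of $\psi$ makes an angle $o(1)$ with an edge at that crossing.*
3. *Each $y\in\operatorname{supp}\chi$ belongs to $Q_\psi$ for $O(\rho^5/(L\ell))$ elements $\psi\in\Lambda_1$.*

*Proof.* 1) Apply Lemma 8.3 with $t_0$ taken from a grid of mesh $1/L$. Fix the class, the edge and $t_0$. Then $u'$ and $Z$ do not depend on $x_\psi$.

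The disc in (8) contains a point of $Z$, or a point of $L^{-1}\mathbb Z$ within $1/L$ of $J$. If $u'\equiv0$, then $u$ is constant and we use $t_0$ instead. In all cases,
$$|x_\psi\cdot\nu-p(z)\cdot\nu|\lesssim\rho/R$$
for one of $O(\rho^2)$ points $z$ that are independent of $x_\psi$. Also $|x_\psi-\gamma(t_0)|\lesssim\rho/L$. By (S2), this leaves $O(\rho^4)$ centers.

A disc of radius $r$ involves $O(\rho Lr)$ values of $t_0$, which proves the first bound. The second follows because the edges are bounded and there are $O(R/L)$ classes.

2) The rectangle $Q_\psi$ meets both $\operatorname{supp}\chi$ and the edge given by Lemma 8.3. By transversality it lies within $O(\rho/L)$ of a crossing of that edge. Choose orthonormal coordinates with origin at this crossing and first axis tangent to the edge.

Apply the lemma with the graph parametrization and $t_0=0$. Then $p(t)=(t,P(t))$, where $P$ vanishes to order at least $q$ at $0$. If $q=\infty$, then $P=0$.

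The point $t$ in (8) satisfies $|t|\lesssim\rho/L$, so its distance from the endpoints of $J$ exceeds $1/L$. Take $z=t$ if $\Delta(t)=1/L$. Otherwise let $z$ be a zero of $u'$ nearest to $t$. In both cases,
$$|z|\lesssim\rho/L,\qquad|u(z)|\lesssim\rho,\qquad|u'(z)|\le\rho L. \tag{9}$$
Since $u'(z)=R(\nu_1+\nu_2P'(z))$, we obtain $|\nu_1|\lesssim\rho/L+\rho L/R=o(1)$.

3) Fix $y$, a crossing and an edge through it, and keep the coordinates of part 2. We may assume $|y|\lesssim\rho/L$. Transversality gives
$$|y_1|\lesssim|y_2|+h. \tag{10}$$
Let $\psi$ belong to this crossing and edge, with $y\in Q_\psi$, and let $\tau=-\nu_1/\nu_2$ be its slope. Since $|(y-x_\psi)\cdot\nu|\le\rho/R$, the bounds (9) give
$$|P(z)-y_2-\tau(z-y_1)|\lesssim\rho/R,\qquad|P'(z)-\tau|\lesssim\rho L/R. \tag{11}$$
We claim that $\tau$ is within $O(\rho^2/(R\ell))$ of one of $O(\log R)$ numbers that do not depend on $\psi$.

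*Case $|z-y_1|\le\ell$.* As $\rho/R\le\ell$, (11) gives $|y_2|\lesssim|z|^2+\ell$. By (10), $|z|\lesssim|z|^2+\ell$. Since $z=o(1)$, this forces $|z|\lesssim\ell$. For finite $q$ we have $\ell^q\le1/R$, so in every case $|P'(z)|\lesssim1/(R\ell)$. Now (11) and $L\le1/\ell$ give $|\tau|\lesssim\rho/(R\ell)$.

*Case $|z-y_1|>\ell$.* Define
$$\Theta(\zeta)=\frac{P(\zeta)-y_2}{\zeta-y_1},\qquad H(\zeta)=(\zeta-y_1)P'(\zeta)-P(\zeta)+y_2,$$
so that $\Theta'(\zeta)=H(\zeta)/(\zeta-y_1)^2$. From (11) and $|z-y_1|\lesssim\rho/L$ we get
$$|\Theta(z)-\tau|\lesssim\rho/(R\ell),\qquad|H(z)|\lesssim\rho^2/R.$$
Choose $O(\log R)$ points such that every $\zeta$ with $\ell<|\zeta-y_1|\le1$ is within $|\zeta-y_1|/2$ of one of them. Add the zeros of $H$, unless $H\equiv0$. Let $z^*$ be the nearest of all these points to $z$.

On the segment from $z$ to $z^*$ we have $|H|\le2^d|H(z)|$ by (7), and $|\zeta-y_1|\ge|z-y_1|/2$. Integrating $\Theta'$ yields
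$$|\Theta(z)-\Theta(z^*)|\lesssim\frac{\rho^2}{R|z-y_1|}\le\frac{\rho^2}{R\ell}.$$
This proves the claim.

By (S1), only $O(\rho^2\log R/(L\ell))$ classes occur. By (S2), each has $O(\rho^2)$ elements with $y\in Q_\psi$. Summing over the finitely many crossings and edges finishes the proof. ∎

## 9. Cluster coherence for cartoon and a dual certificate for texture

### 9.1. Cluster coherence of the cartoon cluster

**Proposition 9.1.** *We have*
$$\mu_1:=\sup_{\psi'\in\mathbf\Psi}\sum_{\psi\in\Lambda_1}|\langle\chi\psi,\psi'\rangle|\lesssim\rho^5R^{-\epsilon},\qquad\mu_2:=\sup_{m,n}\sum_{\psi\in\Lambda_1}|\langle(1-\chi)\psi,g_{m,n}\rangle|\lesssim\rho^7R^{-\epsilon}\lambda.$$

*Proof.* Since $\#\Lambda_1\lesssim\rho^5R$, negligible terms can be discarded from these sums. In terms containing $\chi\psi$, we may therefore assume $\psi\in\Lambda_1'$ and integrate only over $Q_\psi$. Split $\Lambda_1'$ into finitely many groups, according to the crossing $c$ and the edge in Proposition 8.4(2).

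Fix a group, and let $B_c$ be a disc about $c$ of radius $O(\rho/L)$ that contains its rectangles. Let $\varphi$ be a molecule whose direction $e$ makes an angle $o(1)$ with the edge at $c$. Then $|\partial_eD|\gtrsim1$ on $B_c$. Hence lines parallel to $e$ meet $B_c\cap\operatorname{supp}\chi$ in length $O(h)$, and
$$\int_{B_c\cap\operatorname{supp}\chi}|\varphi|\lesssim h\sqrt{L/R}. \tag{12}$$

*The bound on $\mu_1$.* By (6), the group contributes negligibly unless the spectrum of $\psi'$ is within $\rho/h=o(R)$ of the spectrum of one of its members. In that case $\psi'$ is near by (S3), and its direction makes an angle $o(1)$ with the edge. Proposition 8.4(3) and (12) bound the contribution by a constant times
$$\sqrt{RL}\cdot\frac{\rho^5}{L\ell}\cdot h\sqrt{L/R}=\rho^5h/\ell\le\rho^5R^{-\epsilon}.$$

*The bound on $\mu_2$.* Since $s\le L$, the square $S_n$ meets the spectra of $O(1)$ classes, and
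$$|\langle\psi,g_{m,n}\rangle|\lesssim s(RL)^{-1/2}\langle sx_\psi-m/2\rangle^{-3}.$$
By Proposition 8.4(1), a square of side $1/s$ contains $O(\rho^5L/s)$ relevant centers. Thus $\sum_{\psi\in\Lambda_1}|\langle\psi,g_{m,n}\rangle|\lesssim\rho^5\sqrt{L/R}$.

For the terms $\langle\chi\psi,g_{m,n}\rangle$, (6) and (S1) leave $O(\rho/(hL))$ classes. Each class has $O(\rho^6)$ elements in $\Lambda_1'$. Each term is $O(sh\sqrt{L/R})$ by (12), up to a negligible error. Their sum is therefore $O(\rho^7\sqrt{L/R})$. Now use (H2). ∎

### 9.2. Estimates for a curved scratch

In this subsection $\Gamma$ is curved. We use the planar case of the following theorem.

**Theorem 9.2** (Carbery, Iliopoulou and Wang [2, Theorem 1.2]). *Let $\mu$ be arc length on a compact, strictly convex $C^2$ arc with nonvanishing curvature. For every $\delta>0$ there is a $C_\delta$ such that, for all $r\ge1$, all $f\in L^2(\mu)$ and all weights $w\ge0$,*
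$$\int_{|\xi|\le r}|\widehat{f\mu}|^2w\le C_\delta r^\delta\sup_U\Big(\int_Uw^{3/2}\Big)^{2/3}\int|f|^2\,d\mu.$$
*The supremum is taken over all $r^{1/2}\times r$ rectangles $U$.*

Let $E$ lie in a disc of radius $1/h$, with $\operatorname{dens}(E)\le R^{-\epsilon}$. We apply the theorem to $\Gamma_1$ with $r=1/h$ and $w=1_E$. Modulation lets us translate both the disc and the arc. By duality, every $\sigma\in L^2$ that vanishes outside $E$ satisfies
$$\int_{\Gamma_1+(a,0)}|\check\sigma|^2\lesssim\rho\,h^{-1}R^{-2\epsilon/3}\|\sigma\|_2^2\qquad(a\in\mathbb R).$$
Integration over $|a|\lesssim h$ gives
$$\|\chi\check\sigma\|_2^2\lesssim\rho R^{-2\epsilon/3}\|\sigma\|_2^2. \tag{13}$$

We now transfer this gain to local averages. For a unit vector $e$, define
$$\|\sigma\|_*^2=\sup_{U\text{ test set}}\frac1{|U|}\int_U|\sigma|^2,\qquad[\sigma]_e^2=\sup_{r\ge L}\frac Lr\int_{|\xi\cdot e|\le r}|\sigma|^2.$$
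If $\sigma$ vanishes outside $\mathcal B$, then
$$\|\sigma\|_2\lesssim R\min\{\|\sigma\|_*,[\sigma]_e\}. \tag{14}$$

**Lemma 9.3.** *Let $\sigma\in L^2$ vanish outside $\mathcal B$.*

1. *For every unit vector $e$, we have $[\hat\chi*\sigma]_e\le\rho\,[\sigma]_e$.*
2. *If $\operatorname{dens}\{\sigma\ne0\}\le R^{-\epsilon}$, then $\|\hat\chi*\sigma\|_*\le R^{-\epsilon/4}\|\sigma\|_*$.*

*Proof.* Fix $e$. We split $\chi$ according to the angle between $e$ and the scratch. Let $\theta$ run through the $O(\log R)$ numbers $2^ih^{1/2}\lesssim1$, $i\ge0$. Choose a smooth nonnegative partition of unity $(\omega_\theta)$ on the range of $\partial_eD$, with $|\omega_\theta^{(k)}|\lesssim\theta^{-k}$. We take $\omega_\theta$ supported in $|t|\le2\theta$, and also in $|t|\ge\theta/2$ when $\theta>h^{1/2}$. Set $\chi_\theta=\chi\cdot\omega_\theta(\partial_eD)$.

*Slices.* We claim that every line parallel to $e$ meets $\operatorname{supp}\chi_\theta$ in length $O(h/\theta)$. On the part of the line where $x_2\in J_1$, the function $\partial_eD=e_1-e_2\phi'(x_2)$ is monotone. So $|\partial_eD|\ge\theta/2$ holds on at most two intervals. On each, the condition $|D|\lesssim h$ leaves length $O(h/\theta)$. For $\theta=h^{1/2}$, the condition $|\partial_eD|\le2\theta$ forces $|e_2|\gtrsim1$. Then $|\partial_e^2D|\gtrsim1$, and the length is $O(\theta)=O(h/\theta)$.

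*Frequency localization.* Since $\theta^2\ge h$, the chain rule gives $|\partial_e^k\chi_\theta|\lesssim(\theta/h)^k$. All derivatives of order $k$ are $O(h^{-k})$. Hence $\hat\chi_\theta$ has negligible $L^1$ norm outside
$$X_\theta=\{|\xi\cdot e|\le\rho\theta/h,\ |\xi\cdot e^\perp|\le\rho/h\}.$$

Let $U$ lie in a band $\{|\xi\cdot e-a|\le r\}$. If $f$ is supported in $\operatorname{supp}\chi_\theta$, then
$$\|\hat f\|_{L^2(U)}^2\lesssim\min\{1,rh/\theta\}\,\|f\|_2^2.$$
This is the Donoho–Stark bound [8]: apply Cauchy–Schwarz on each slice and Plancherel's theorem in the other variable. On $U$, the values of $\sigma$ outside $U+X_\theta$ meet only the tail of $\hat\chi_\theta$. Put $\sigma^\theta=1_{U+X_\theta}\sigma$. Since $0\le\chi_\theta\le\chi$, we obtain
$$\|\hat\chi*\sigma\|_{L^2(U)}\lesssim\sum_\theta\min\{1,rh/\theta\}^{1/2}\,\|\chi\,(\sigma^\theta)^\vee\|_2+R^{-3}\|\sigma\|_2. \tag{15}$$
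By (14), the last term is smaller than the bounds we are proving.

1) Take $U=\{|\xi\cdot e|\le r\}$ with $r\ge L$. The square of each term of the sum in (15) is at most
$$\min\{1,rh/\theta\}\,\frac{r+\rho\theta/h}L\,[\sigma]_e^2\le2\rho\,\frac rL\,[\sigma]_e^2.$$
Thus $[\hat\chi*\sigma]_e\lesssim\rho^{1/2}\log R\,[\sigma]_e$, which suffices for large $j$.

2) Let $U$ be a test set, and take $e$ along its short side, so that $r\asymp h^{-1/2}$. The rectangle $U+X_\theta$ is covered by $O(\rho^2\theta h^{-1/2})$ translates of $U$. Hence
$$\|\sigma^\theta\|_2^2\lesssim\rho^2\theta h^{-1/2}\,|U|\,\|\sigma\|_*^2.$$
It is also covered by $O(\rho^2)$ discs of radius $1/h$. By (13) and Cauchy–Schwarz,
$$\|\chi\,(\sigma^\theta)^\vee\|_2^2\lesssim\rho^3R^{-2\epsilon/3}\|\sigma^\theta\|_2^2.$$
The factor $rh/\theta\asymp h^{1/2}/\theta$ in (15) cancels the factor $\theta h^{-1/2}$. Therefore
$$\|\hat\chi*\sigma\|_*\lesssim\rho^{5/2}\log R\cdot R^{-\epsilon/3}\|\sigma\|_*.$$
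Since $\rho^3\le R^{\epsilon/12}$, the claim follows. ∎

### 9.3. The dual certificate

Now $\Gamma$ may be of either type.

**Proposition 9.4.** *For every measurable $\sigma_0$ with $|\sigma_0|\le1_{E_j}$, there is a $V\in L^2$ that vanishes on $M_j$ and satisfies*
$$\|\hat V-\sigma_0\|_\infty\lesssim R^{-\epsilon/4},\qquad\|V\|_2\lesssim sR,\qquad\|\mathbf\Psi^*V\|_\infty\lesssim R^{-\epsilon/2}s/\lambda.$$

*Proof.* Put $\kappa=R^{-\epsilon/4}$ and $k_0=\lceil4/\epsilon\rceil+2$. Define
$$\sigma_{k+1}=(\hat\chi*\sigma_k)\,1_{\{|\hat\chi*\sigma_k|>\kappa\}}.$$
Since $0\le\chi\le1$, we have $\|\sigma_k\|_2\le|E_j|^{1/2}\lesssim R\min\{1,s\}$ for all $k$.

*Step 1: the iteration stops.* In the straight case, (H4) gives
$$|\hat\chi*\sigma_0(\xi)|\le\int h|\hat\chi_0(ht)|\,1_{E_j}(\xi_1-t,\xi_2)\,dt\lesssim R^{-\epsilon}.$$
Hence $\sigma_k=0$ for $k\ge1$.

In the curved case we prove the following by induction on $k\le k_0$:
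$$\|\sigma_k\|_*\le\kappa^kR^{-\epsilon/2},\qquad\operatorname{dens}\{\sigma_k\ne0\}\le R^{-\epsilon},$$
and $\sigma_k$ vanishes at distance greater than $k\rho/h$ from $E_j$. The last property implies that $\sigma_k$ vanishes outside $\mathcal B$.

For $k=0$ these statements follow from (H4). Given them for $k$, Lemma 9.3(2) yields $\|\hat\chi*\sigma_k\|_*\le\kappa^{k+1}R^{-\epsilon/2}$. This bounds $\|\sigma_{k+1}\|_*$. Chebyshev's inequality on each test set then gives
$$\operatorname{dens}\{\sigma_{k+1}\ne0\}\le\kappa^{2k}R^{-\epsilon}\le R^{-\epsilon}.$$
At distance greater than $\rho/h$ from the support of $\sigma_k$, the function $\hat\chi*\sigma_k$ is negligible, by Cauchy–Schwarz and the $L^2$ version of (6). So $\sigma_{k+1}$ vanishes there. This completes the induction.

Finally, (14) gives
$$\|\hat\chi*\sigma_{k_0}\|_\infty\le\|\chi\|_2\|\sigma_{k_0}\|_2\lesssim R\kappa^{k_0}\le\kappa^2.$$
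Thus $\sigma_{k_0+1}=0$ for both types of scratch.

*Step 2: definition of $V$.* Put $\Sigma=\sum_{k=0}^{k_0}\sigma_k$ and $V=(1-\chi)\check\Sigma$. Then $V$ vanishes on $M_j$, and $\|V\|_2\le\|\Sigma\|_2\lesssim sR$. Moreover,
$$\hat V-\sigma_0=\sum_{k=0}^{k_0}(\sigma_{k+1}-\hat\chi*\sigma_k),$$
and each summand has modulus at most $\kappa$.

*Step 3: shearlet coefficients of $V$.* If $\psi$ is far, then (S3) and (6) show that $\langle V,\psi\rangle$ is a negligible multiple of $sR$. This suffices, because $\lambda\le2$.

Let $\psi$ be near, with direction $e$. Along any line, $D$ is convex or concave on the interval where $\chi$ can be nonzero. Hence $\chi$ has total variation $O(1)$ on every line. It follows that
$$\|(1-\chi)\psi\|_1\lesssim(RL)^{-1/2},\qquad\|\partial_e((1-\chi)\psi)\|_1\lesssim L(RL)^{-1/2}.$$
Therefore
$$|\langle V,\psi\rangle|\lesssim(RL)^{-1/2}\int|\Sigma(\xi)|\min\{1,L/|\xi\cdot e|\}\,d\xi. \tag{16}$$

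On $E_j$ we have $|\xi|\asymp R$. For $r\ge L$, the set $E_j\cap\{|\xi\cdot e|\le r\}$ is thus covered by $O(r/L)$ of the bands that define $\beta_j$. Its area is $O(\beta_jr/L)$, so $[\sigma_0]_e^2\lesssim\beta_j$.

We deduce that $[\sigma_k]_e^2\lesssim\rho^{2k}\beta_j$ for $k\le k_0$. This is trivial in the straight case, and follows from Lemma 9.3(1) in the curved case. For $k\ge1$, the truncation also gives $|\sigma_k|\le\kappa^{-1}|\sigma_k|^2$. Consequently,
$$\int_{|\xi\cdot e|\le r}|\Sigma|\lesssim\kappa^{-1}\rho^{2k_0}\beta_j\,r/L\qquad(r\ge L).$$
Split (16) into $O(\log R)$ dyadic bands. Since $\rho^{2k_0}\le R^{\epsilon/10}$, condition (H3) yields
$$|\langle V,\psi\rangle|\lesssim\log R\cdot R^{\epsilon/4+\epsilon/10}\frac{\beta_j}{\sqrt{RL}}\lesssim R^{-\epsilon/2}s/\lambda.\qquad∎$$

## 10. Proof of Theorem 6.1

We verify (2). We may assume that $\mathbf\Psi^*x$ and $\mathbf G^*y$ are summable. Put $\eta'=\|P_K(x+y)\|_2$.

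*The cartoon cluster.* Write
$$x=\chi x-(1-\chi)y+(1-\chi)(x+y).$$
The last term has $L^2$ norm at most $\eta'$. In the first two terms, expand $x$ in $\mathbf\Psi$ and $y$ in $\mathbf G$. Propositions 8.4 and 9.1 give
$$\begin{aligned}\|1_{\Lambda_1}\mathbf\Psi^*x\|_1&\le\mu_1\|\mathbf\Psi^*x\|_1+\mu_2\|\mathbf G^*y\|_1+(\#\Lambda_1)^{1/2}\eta'\\&\lesssim\rho^7R^{-\epsilon}\big(\|\mathbf\Psi^*x\|_1+\lambda\|\mathbf G^*y\|_1\big)+\rho^3R^{1/2}\eta'.\end{aligned} \tag{17}$$

*The texture cluster.* By (4) and the bounded overlap of the squares $S_n$,
$$\|1_{\Lambda_2}\mathbf G^*y\|_1\lesssim\rho^2s^{-1}\int_{E_j}|\hat y|,\qquad\|\hat y\|_{L^1}\le2s\|\mathbf G^*y\|_1.$$
Apply Proposition 9.4 to $\sigma_0=1_{E_j}\hat y/|\hat y|$, taken to be zero where $\hat y=0$. Since $V$ vanishes on $M_j$,
$$\int_{E_j}|\hat y|=\langle\hat y,\sigma_0-\hat V\rangle-\langle x,V\rangle+\langle P_K(x+y),V\rangle.$$
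We use $|\langle x,V\rangle|\le\|\mathbf\Psi^*x\|_1\|\mathbf\Psi^*V\|_\infty$ and the three bounds on $V$. They give
$$\lambda\|1_{\Lambda_2}\mathbf G^*y\|_1\lesssim\rho^2R^{-\epsilon/4}\big(\|\mathbf\Psi^*x\|_1+\lambda\|\mathbf G^*y\|_1\big)+\lambda\rho^2R\,\eta'. \tag{18}$$

*Conclusion.* Both $\rho^7R^{-\epsilon}$ and $\rho^2R^{-\epsilon/4}$ tend to zero, and $\lambda\ge R^{-1/2}$. Adding (17) and (18) therefore proves (2) for large $j$, with $B\lesssim\lambda\rho^3R$.

The clusters are finite, so Proposition 8.1 shows that the true pair has finite objective. Hence a minimizer exists. Since $R^{-1/2}\le\lambda\le2$, Propositions 3.1 and 8.1 give
$$\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2\lesssim\lambda^{-1}\delta_1+\delta_2+\lambda^{-1}B\eta\lesssim R^{3-N/2}+\rho^3R\,\eta.$$
Running the argument with $2N+8$ in place of $N$ yields (5) for all large $j$. ∎
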